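# The Price of Efficiency in Online Learning of Combinatorial Objects via Extended Formulation

Claude

*Autonomous unpublished manuscript*

## Abstract

A compact extended formulation lets us learn a class of combinatorial objects online in polynomial time. We ask how close such a learner can come to the minimax regret *of that particular class*, when the objects lie in $\{0,\dots,U\}^n$ and the losses lie in the unit cube. The answer is essentially a factor of $n$. We give a polynomial-time algorithm that is within $O(n\log(nU)\log^2T)$ of the minimax regret for every class and horizon $T$. We prove that no polynomial-time algorithm is within $n^{1-\delta}$, for any fixed $\delta>0$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. This holds even when the class is a linear image of the paths of a series-parallel graph.

The obstacle disappears when the entries are small: a second algorithm is within $O(U\log^2(nU))$ of the minimax regret. In particular, every compactly described 0/1 class can be learned efficiently within $O(\log^2 n)$ of optimally, whatever the sizes of its objects.

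## 1 Introduction

This paper determines how much regret is lost by insisting that an online algorithm for combinatorial objects be efficient. We work in the setting of Rahmanian, Helmbold and Vishwanathan [18], where the objects are integer vectors such as permutations or the code lengths of Huffman trees.

> **Prediction Game** for a class $\mathcal H\subseteq\{0,\dots,U\}^n$. In trial $t=1,\dots,T$:
> 1. The **learner** draws an object $\hat h^{t-1}\in\mathcal H$.
> 2. The **adversary** shows its loss vector $\ell^t\in[0,1]^n$.
> 3. The **learner** is charged $\mathbb E[\hat h^{t-1}\cdot\ell^t]$.

The *regret* is the learner's total charge minus the loss $L^*$ of the best object in hindsight. The *minimax regret* $R_T(\mathcal H)$ is the least regret that any learner, efficient or not, can guarantee on all loss sequences.

The XF-Hedge algorithm of [18] learns any class whose convex hull has a compact extended formulation. Its authors assess it on two classes, by comparison with other algorithms. For a general methodology the natural target is higher: one algorithm that reads the formulation and comes close to $R_T(\mathcal H)$ for every $\mathcal H$.

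If all objects have the same coordinate sum, this is not hard to achieve up to logarithms. The losses can then be shifted to $[-\frac12,\frac12]^n$, and $R_T$ is about $\sqrt T$ times the $\ell_1$-diameter of the class. Huffman trees, paths of unequal lengths and the solutions of most dynamic programs lack this property. For them the nonnegativity of the losses matters. A large object can be best only when its components have small losses, so the minimax regret can be far below what the diameter suggests.

**Contributions:**

1. <u>An efficient algorithm within $\tilde O(n)$ of optimal on every class.</u> We run multiplicative updates on the displacement from a center, and occasionally move the center (Theorem 4). The guarantee does not depend on the size of the formulation.
2. <u>A matching computational lower bound.</u> The factor cannot be reduced to $n^{1-\delta}$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem 11). The hard formulations are flows in series-parallel graphs, where optimization, counting and sampling of paths are all easy. The result covers both loss regimes of [18], the unit cube and the unit simplex.
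3. <u>Near-optimal learning of objects with small entries.</u> Integrality forces ties between distant objects, and ties force regret. This gives the factor $O(U\log^2(nU))$ at every horizon (Theorem 7). For 0/1 classes it also gives formulas for the minimax regret, up to logarithms, in terms of $T$ and of $L^*$.

**Paper Outline:** Section 2 reviews earlier work and fixes notation. Section 3 presents the algorithms and their bounds, and Section 4 specializes to 0/1 classes. Section 5 constructs the hard classes. Section 6 compares the bounds and lists open questions. Appendix A summarizes the notation, and the remaining appendices contain the proofs.

## 2 Background

**Component Hedge and Extended Formulations:** Component Hedge [16] keeps a vector in $\mathcal V=\operatorname{conv}\mathcal H$, updates it multiplicatively, and projects it back using
$$\Delta(a\|b)=\sum_i \Big(a_i\ln\frac{a_i}{b_i}+b_i-a_i\Big).$$
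Suppose that $L^*\le L$ and that the best object has divergence at most $\Delta_0$ from the initial vector. Then the tuned regret is at most $\sqrt{2L\Delta_0}+\Delta_0$ [16; 18, Lemma 1]. Matching lower bounds were given for particular classes [16] and for the worst class of given dimensions [3].

An *extended formulation* writes $\mathcal V$ as a linear image of a polyhedron. XF-Hedge runs Component Hedge on that polyhedron. Below, *efficient* means polynomial time in $T$, $\log U$ and the encoding lengths of the formulation and the losses.

**Optimality for Each Class:** For centrally symmetric decision and loss sets, some regularizer is always nearly optimal [20]. Gatmiry, Schneider and Jegelka [9] compute one in time exponential in the dimension, and leave asymmetric sets open. Fan et al. [8] show that Hedge is within $O(\sqrt{\log n})$ of optimal on every 0/1 class. Their result concerns signed losses that are bounded on whole objects, and Hedge need not be efficient. It is known that curvature permits small regret [1, 12] and that ties cause large regret [1]. We use quantitative forms of both facts.

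**Computational Lower Bounds:** Blum [4] separates online from batch learning on an exponentially large domain, assuming one-way functions. Hazan and Koren [11] prove lower bounds for learners restricted to an optimization oracle. Assos, Brahmbhatt and Hazan [2] derive a lower bound for tracking from a planted clique conjecture. Verifying the strong convexity of a regularizer is also hard [9]. None of these results limits the regret attainable in the game above from an explicit linear program.

**Leaders:** Write $\theta^t=\ell^1+\dots+\ell^t$ and $\phi(\theta)=\min_{h\in\mathcal H}\theta\cdot h$. A *leader at $\theta$* is a point of $\mathcal V$ that attains this minimum. Following [1], define the *stochastic value*
$$S=\sup\big(\phi(\mathbb E\theta^T)-\mathbb E\phi(\theta^T)\big),$$
where the supremum is over i.i.d. losses in $[0,1]^n$. Against such losses every learner pays at least $\phi(\mathbb E\theta^T)$ in expectation. Hence $S\le R_T(\mathcal H)$, and it suffices to bound regret in terms of $S$.

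If one object is coordinatewise below all the others, linear programming finds it, and playing it gives no regret. We exclude this case, so $N:=nU\ge2$. Finally, let $\vee$ denote the coordinatewise maximum, and put
$$\sigma(a)=\min(a,\sqrt a),\qquad \|u\|_\theta=\sum_i\sigma(\theta_i)|u_i|.$$

## 3 The Method

We fix a *center* $c\in\mathcal V$ and add variables that describe the displacement from $c$. There is one variable $x_{i,s,\eta}$ for each component $i$, sign $s\in\{\pm1\}$ and learning rate $\eta\in\{2^{-1},\dots,2^{-J}\}$, where $J=1\vee\lceil\log_2\sqrt T\rceil$. The augmented formulation is
$$\mathcal W=\{x\in[0,U]^{2nJ}: v(x)\in\mathcal V\},\qquad v(x)_i=c_i+\sum_{s,\eta}s\,x_{i,s,\eta}.$$
The given extended formulation expresses the constraint $v(x)\in\mathcal V$. Its auxiliary variables do not enter the divergence, which is
$$\bar\Delta(x\|x')=\sum_{i,s,\eta}\eta^{-1}\Delta(x_{i,s,\eta}\|x'_{i,s,\eta}).$$

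### 3.1 Centered XF-Hedge Algorithm

Let $\Lambda=2\ln(8N)$ and $\varepsilon=Ue^{-\Lambda}$.

> **Algorithm 1: Centered XF-Hedge**
> 1. Set $\tilde x^0=\varepsilon\mathbf 1$. For $t=1,2,\dots$:
> 2. **Projection:** $x^{t-1}=\arg\min_{x\in\mathcal W}\bar\Delta(x\|\tilde x^{t-1})$.
> 3. **Prediction:** draw an object with mean $v(x^{t-1})$.
> 4. **Update:** $\tilde x^t_{i,s,\eta}=\tilde x^{t-1}_{i,s,\eta}(1-\eta s\ell^t_i)$.

The ingredients are known. They are signed copies [14], the Prod update [5], weighted entropy with one copy per learning rate [6], and initialization by projection [18]. The new part is the comparison with $S$.

Each projection is a separate strongly convex program, so numerical errors do not propagate. The ellipsoid method solves it to the required accuracy and decomposes the result into objects, both in polynomial time [10].

### 3.2 Regret Bounds

The first lemma bounds the cost of each component separately (Appendix B).

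**Lemma 1.** *On at most $T$ trials with total loss vector $\beta$, and for every $v\in\mathcal V$, the loss of Algorithm 1 is at most*
$$\beta\cdot v+3\sqrt\Lambda\sum_i\sqrt{\beta_i\vee\Lambda}\;|v_i-c_i|+\frac{\sqrt T}{N}.$$

The next two lemmas describe what a small stochastic value implies about the polytope (Appendix C). In particular, a point far from a leader must have a noticeably larger loss. Put $\kappa(a)=\sqrt{8(1+\ln(T/a))}$.

**Lemma 2.** *Let $a>0$ and $\theta\in[a,T/2]^n$, and let $y$ be a leader at $\theta$. For every $z\in\mathcal V$,*
$$\|z-y\|_\theta\le\kappa(a)\big(2S+\theta\cdot(z-y)\big).$$

**Lemma 3.** *(i) Let $a\ge1$, $\theta\in[0,T]^n$ and $d\in[0,a]^n$. Every leader $v$ at $\theta+d$ satisfies $\theta\cdot v-\phi(\theta)\le6aS$.*

*(ii) $\sqrt T/N=O(\sqrt\Lambda)\,S$.*

Now set $\rho=18\Lambda\kappa(1)^2$ and divide the trials into epochs.

> **Algorithm 2: Recentered XF-Hedge**
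> 1. Let $\alpha$ be the cumulative loss vector so far, plus $\rho\mathbf 1$.
> 2. Start a fresh copy of Algorithm 1, centered at a leader at $\alpha$.
> 3. As soon as the losses $\beta$ seen by this copy satisfy $\beta_i\ge\alpha_i$ for some $i$, return to step 1.

An epoch can be expensive if the leader moves far during it. However, the usual be-the-leader argument [13] discards a negative term, and by Lemma 2 this term pays for the movement. Each epoch therefore costs only $O(\rho S)$ (Appendix D).

**Theorem 4.** *For every class and every $T\ge2$, Algorithm 2 is efficient, and its regret is at most $O(n\log N\log^2T)\,S$. In particular it is within this factor of $R_T(\mathcal H)$.*

When $U$ is small, the center never has to move. The reason is the following property of integer polytopes: if a change in the losses moves the leader far, then some comparable change produces an exact tie between distant points.

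**Lemma 5.** *Let $y\in\mathcal H$ be a leader at $\theta$, and let $z\in\mathcal V$ and $w\in\mathbb R^n_+$. There are a vector $\theta'$ with $|\theta'_i-\theta_i|\le w_i$ for all $i$, and two leaders $x,h$ at $\theta'$, such that*
$$\sum_iw_i|x_i-h_i|\ge\frac1{2U}\Big(\sum_iw_i|z_i-y_i|-\theta\cdot(z-y)\Big).$$

Lemma 2 bounds the distance between tied leaders. We apply both lemmas at $O(\log N)$ scales between $\theta$ and a multiple of $\mathbf 1$ (Appendix E).

**Lemma 6.** *Let $c\in\mathcal H$ have the least coordinate sum. Every leader $y$ at any $\theta\in[0,T/4]^n$ satisfies*
$$\|y-c\|_\theta=O(U\log^{3/2}N)\,S.$$

Lemmas 1, 3 and 6 together give the second guarantee.

**Theorem 7.** *For every class and every $T$, Algorithm 1 centered at an object of least coordinate sum is efficient, and its regret is at most $O(U\log^2N)\,S$. In particular it is within this factor of $R_T(\mathcal H)$.*

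## 4 Examples: Classes of 0/1 Vectors

For $U=1$, Theorem 7 shows that i.i.d. losses are within a factor $O(\log^2n)$ of the worst case. The rate also has a direct description. With $c$ as in Lemma 6, let
$$\Gamma=\max\Big\{\sum_i\sqrt{\mu_i}\,|y_i-c_i| \;:\; \mu\in[0,1]^n,\ y\text{ a leader at }\mu\Big\}.$$

**Corollary 8.** *For every 0/1 class and $T\ge n^3$,*
$$\Omega\big(\Gamma\sqrt T/\log^{3/2}n\big)\le R_T(\mathcal H)\le O\big(\Gamma\sqrt{T\log n}\big).$$

**Paths of Unequal Lengths.** Consider a route with two legs. The first leg is either a single edge or a path of $m^2$ edges. The second is one of two disjoint paths of $m$ edges each. A leader can use the long path only if its entries of $\mu$ sum to at most one, so $\Gamma=\Theta(m)$. Algorithm 1 therefore has regret $\tilde O(m\sqrt T)$ for large $T$. The worst case of the Component Hedge bound is of order $m^{3/2}\sqrt T$, and the diameter suggests $m^2\sqrt T$.

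**Bounds in Terms of $L^*$.** The same argument about ties shows that Component Hedge is nearly optimal for every 0/1 class when the adversary is limited by $L^*$. Let $D$ be the largest Hamming distance between two inclusion-minimal objects.

**Theorem 9.** *Let $L\ge D$, and consider the sequences of any length with $L^*\le L$. Every learner has regret $\Omega(\sqrt{LD/\log n})$ on one of them. Component Hedge, initialized by projecting $c\vee\frac1n$, has regret $O(\sqrt{LD\log n}+D\log n)$ on all of them.*

Both results are proved in Appendix F.

## 5 Hard Classes from Series-Parallel Graphs

Give each edge of a directed series-parallel graph a vector in $\mathbb Z^n_+$. Let $\mathcal H$ consist of the sums of these vectors along source-to-sink paths. The unit flows form a compact extended formulation, and Hedge over the paths can be run by weight pushing [22]. We show that such classes can still be hard to learn optimally.

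**The Idea.** We take a list of uniquely satisfiable formulas and create a bet for each Boolean variable. A bet amounts to deciding whether a coin has bias $+\omega$ or $-\omega$, which costs an uninformed learner about $1/\omega$. A bet has this cost only when the cumulative losses spell out the solutions of all earlier formulas. Otherwise an extra curvature term makes it cheap.

A learner who knows the solutions therefore pays for the bets of only one formula. A learner who cannot solve the formulas pays for each of them in turn.

**The Construction.** Let $\mathcal F_\lambda$ be the set of uniquely satisfiable formulas with $\lambda$ variables and at most $2\lambda$ clauses. Each clause has three literals, and repetitions are allowed. Take $F_1,\dots,F_m\in\mathcal F_\lambda$ with $m$ even, and number their variables consecutively from $1$ to $k=m\lambda$. Let $b\in\{\pm1\}^k$ be the joint solution. The construction does not use $b$. Assume $k\ge26$ and put
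$$\omega=k^{-6},\qquad \gamma=\frac{k^{-2}}{4000},\qquad \tau=\frac1{16\omega^2},\qquad T=\frac{\tau k(k+1)}2 .$$

For a clause $r$ with literal signs $\varsigma_1,\varsigma_2,\varsigma_3$, and for $u\in[-1,1]^3$ and $z\in[-1,1]$, define
$$p_r(u)=\sum_{q=1}^3(1-u_q^2)+\prod_{q=1}^3(1-\varsigma_qu_q),\qquad G_r(u,z)=1000\|u\|_2^2+p_r(u)^2z^2 .$$
The polynomial $p_r$ is nonnegative and vanishes at the Boolean points that satisfy $r$. If $p_r(u)\le\frac12$, then every $|u_q|\ge\frac12$ and the signs of $u$ satisfy $r$.

Let $\mathcal C_j$ be the set of clauses of the formulas that precede the formula containing variable $j$. *Gadget $j$* has a real variable $z_j\in[-1,1]$, and a triple $u_{j,r}\in[-1,1]^3$ for each $r\in\mathcal C_j$. Each entry of this triple is called a *replica* of the Boolean variable in that position of $r$. Let $x$ collect all the real variables.

There are $n=2k$ components, indexed by $(i,s)$ with $i\le k$ and $s\in\{\pm1\}$. With $g_s(z)=-sz+\omega z^2/2$, set
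$$f_{i,s}(x)=g_s(z_i)+k^{-2}\sum_{\text{replicas }u\text{ of }i}g_s(u)+\gamma\sum_{r\in\mathcal C_i}G_r(u_{i,r},z_i).$$

Restrict the real variables to multiples of $1/(kT)$. Every term of $f$ depends only on one $z_j$, or on one pair $(u_{j,r},z_j)$. The vectors $f(x)$ are therefore the path sums of the following graph:

- The gadgets are joined in series.
- Gadget $j$ has one parallel branch for each value of $z_j$.
- A branch starts with an edge carrying the terms $g_s(z_j)$. It continues, for each $r\in\mathcal C_j$, with a bundle of parallel edges, one for each value of $u_{j,r}$. These edges carry the terms involving $u_{j,r}$.

Multiply all edge vectors by a common denominator $M=k^{O(1)}$, and add a constant to make them nonnegative. All paths have the same number of edges, so this only multiplies regrets by $M$. The result is our class $\mathcal H$. The graph size, $U$ and $T$ are at most $n^{C}$ for an absolute constant $C$.

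**Lemma 10.** *This class has $R_T(\mathcal H)=O(M\lambda\log k/\omega)$.*

The proof is in Appendix G. Appendix H shows that a learner with regret below $Mm/(256\omega)$ can solve some $F_p$ when given the solutions of the earlier formulas. An argument of Krajíček, Pudlák and Takeuti [17] converts this ability into small circuits for satisfiability.

**Theorem 11.** *Fix $\delta>0$. Consider classes given by series-parallel graphs, with graph size, $U$ and $T$ at most $n^C$. Suppose a randomized polynomial-time algorithm has regret at most $n^{1-\delta}R_T(\mathcal H)$ on every such class and every sequence of $T$ standard basis vectors. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

Shrinking the loss set can only lower the minimax regret. The theorem therefore applies to every loss set between the standard basis and the unit cube, including the unit simplex. Taking $\delta=\frac12$ also rules out the factor $U^{1/(2C)}$. Thus some polynomial dependence on $U$ is necessary in Theorem 7.

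## 6 Conclusion and Future Work

Table 1 collects the results. When $U$ and $T$ are polynomial in $n$, the best factor that an efficient general method can guarantee is $n^{1\pm o(1)}$, provided that $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

| Objects | Achieved efficiently | Impossible unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ |
|---|---|---|
| 0/1 vectors | $O(\log^2n)$ | – |
| Integer vectors, in terms of $U$ | $O(U\log^2(nU))$ | $U^{1/(2C)}$ |
| Integer vectors, in terms of $n$ | $O(n\log(nU)\log^2T)$ | $n^{1-\delta}$ |

*Table 1: Ratio of the regret to the minimax regret of the class.*

Our hard classes are linear images of 0/1 classes of paths, and Theorem 7 learns those path classes almost optimally. Linear projection thus preserves efficient optimization, but it does not preserve efficient near-optimal learning. Several questions remain.

**Sharper Factors.** We have not determined the right power of $U$, or whether the factor for 0/1 classes can be made constant.

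**Particular Classes.** Theorem 11 does not say that Huffman trees or search trees are hard. Which structural properties, other than small entries, allow a polylogarithmic factor?

**Faster Projections.** Our algorithms use general convex programming. Formulations built from reflection relations may admit much faster versions.

## Appendix A. Table of Notations

| Symbol | Description |
|---|---|
| $\mathcal H$, $\mathcal V$, $\mathcal W$ | The class, its convex hull, the augmented formulation |
| $n$, $U$, $N$ | The dimension, a bound on the entries, their product |
| $\theta^t$, $\phi(\theta)$ | The cumulative loss vector, the loss of a leader at $\theta$ |
| $R_T$, $S$ | The minimax regret, the stochastic value |
| $\sigma(a)$, $\lVert u\rVert_\theta$ | $\min(a,\sqrt a)$ and $\sum_i\sigma(\theta_i)\lvert u_i\rvert$ |
| $\Lambda$, $\kappa(a)$, $\rho$ | $2\ln(8N)$, $\sqrt{8(1+\ln(T/a))}$ and $18\Lambda\kappa(1)^2$ |

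## Appendix B. Proof of Lemma 1

Define
$$F_t(x)=\bar\Delta(x\|\tilde x^0)-\sum_{t'\le t}\sum_{i,s,\eta}\frac{x_{i,s,\eta}}\eta\ln(1-\eta s\ell_i^{t'}).$$
This differs from $\bar\Delta(x\|\tilde x^t)$ by a constant, so $x^t$ minimizes it over $\mathcal W$. The minimizer is strictly positive because $\varepsilon\mathbf 1\in\mathcal W$. First-order optimality gives $F_{t-1}(x)\ge F_{t-1}(x^{t-1})+\bar\Delta(x\|x^{t-1})$ on $\mathcal W$. Hence
$$F_t(x^t)-F_{t-1}(x^{t-1})\ge\min_{x\ge0}\Big[\bar\Delta(x\|x^{t-1})-\sum_{i,s,\eta}\frac{x_{i,s,\eta}}\eta\ln(1-\eta s\ell^t_i)\Big]=\ell^t\cdot\big(v(x^{t-1})-c\big),$$
where the minimum is attained at $x_{i,s,\eta}=x^{t-1}_{i,s,\eta}(1-\eta s\ell_i^t)$. Since $F_0\ge0$, the loss after $t$ trials is at most $\beta\cdot c+F_t(x)$ for every $x\in\mathcal W$.

Choose $x$ with $v(x)=v$ by putting $|v_i-c_i|$ on a single copy of component $i$, with the correct sign and a rate $\eta_i$. We use three bounds: $-\ln(1-a)\le a+a^2$ for $|a|\le\frac12$, $\Delta(a\|\varepsilon)\le a\Lambda+\varepsilon$ for $0\le a\le U$, and $\sum_\eta\eta^{-1}\le4\sqrt T$. They show that the loss is at most
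$$\beta\cdot v+\sum_i|v_i-c_i|\Big(\frac\Lambda{\eta_i}+\eta_i\beta_i\Big)+8n\varepsilon\sqrt T.$$

If $\beta_i<4\Lambda$, take $\eta_i=\frac12$. Otherwise take the largest available rate that does not exceed $\sqrt{\Lambda/\beta_i}$. In both cases the parenthesis is at most $3\sqrt{\Lambda(\beta_i\vee\Lambda)}$. The last term equals $\sqrt T/(8N)$, which leaves room for a total numerical error of $1/(2N)$. $\square$

## Appendix C. Proofs of Lemmas 2 and 3

For independent uniform signs $\epsilon_t$ and real numbers $A_0,A_1,\dots$, symmetry and the Khinchin inequality [21] give
$$\mathbb E\Big|A_0+\sum_{t\ge1}\epsilon_tA_t\Big|\ge\Big(\frac12\sum_{t\ge1}A_t^2\Big)^{1/2}.\tag{1}$$

**Proof of Lemma 2.** Put $u=z-y$. In each trial draw $\xi_t$ uniformly from $[0,1]$ and a uniform sign $\epsilon_t$, and set
$$\ell^t_i=\mathbf 1[\xi_t\le2\theta_i/T]\;\frac{1+\epsilon_t\operatorname{sign}u_i}2 .$$
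Then $\mathbb E\theta^T=\theta$. With $X=\theta^T\cdot u$,
$$S\ge\mathbb E[\theta^T\cdot y-\phi(\theta^T)]\ge\mathbb E\max(0,-X)=\tfrac12\big(\mathbb E|X|-\theta\cdot u\big).$$
Let $A_t=\sum_i|u_i|\,\mathbf 1[\xi_t\le2\theta_i/T]$. Conditioning on the $\xi_t$ and applying (1) gives $\mathbb E|X|\ge\mathbb E\|A\|_2/\sqrt8$.

Order the trials by increasing $\xi_t$, and give the $r$th of them the weight $(r\vee a)^{-1/2}$. The squared weights sum to at most $1+\ln(T/a)$. Let $\nu_i$ count the trials with $\xi_t\le2\theta_i/T$. These are the first $\nu_i$ trials in the order, so Cauchy–Schwarz gives
$$\sqrt{1+\ln(T/a)}\;\|A\|_2\ge\sum_i|u_i|\frac{\nu_i}{\sqrt{\nu_i+a}}.$$
Let $\nu_i'$ be binomial with parameters $T-1$ and $2\theta_i/T$. By size-biasing and Jensen's inequality,
$$\mathbb E\frac{\nu_i}{\sqrt{\nu_i+a}}=2\theta_i\,\mathbb E\frac1{\sqrt{1+\nu_i'+a}}\ge\frac{2\theta_i}{\sqrt{1+3\theta_i}}\ge\sigma(\theta_i).$$
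Thus $\|u\|_\theta\le\kappa(a)\,\mathbb E|X|\le\kappa(a)(2S+\theta\cdot u)$. $\square$

**Proof of Lemma 3.** (i) Let $\ell^t=(\theta/T+2B_td)/(3a)$, where the $B_t$ are independent Bernoulli variables with mean $1/(2T)$. These losses lie in the unit cube, and $v$ is a leader at their expected total $(\theta+d)/(3a)$. So $S\ge\mathbb E[\theta^T\cdot v-\phi(\theta^T)]$. The integrand is nonnegative. With probability at least $\frac12$ all the $B_t$ vanish, and the integrand then equals $(\theta\cdot v-\phi(\theta))/(3a)$.

(ii) Let $c\in\mathcal H$ be a leader at $\mathbf 1$. No object is coordinatewise least, so $h_i<c_i$ for some object $h$ and some index $i$. Start at $(T/2)\mathbf 1$ and continuously lower all entries except the $i$th to $a=T/(2N)$. At the end, $h$ has a smaller loss than $c$. At the last moment when $c$ is a leader, another object is also a leader. Lemma 2 for this pair gives
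$$\frac{\sqrt T}{2N}\le\sigma(a)\le2\kappa(a)S,$$
and $\kappa(a)=O(\sqrt\Lambda)$. $\square$

## Appendix D. Proof of Theorem 4

Write $\theta=\theta^T$, and let $c$ be the first center, which is a leader at $\mathbf 1$. Lemma 3(i) with $d=T\mathbf 1-\theta$ gives
$$\theta\cdot c-\phi(\theta)\le6TS.\tag{2}$$
If $T\le3$, there is only one epoch, and the claim follows from Lemma 1 with $v=c$, (2) and Lemma 3(ii). Assume now that $T\ge4$.

Consider an epoch with initial vector $\alpha$, center $y$ and total loss $\beta$. Let $z$ be a leader at $\alpha+\beta$. The stopping rule gives $\beta_i\vee\Lambda\le2\alpha_i$. Moreover $\alpha/\rho\in[1,T/2]^n$ and $3\sqrt{2\Lambda}=\sqrt\rho/\kappa(1)$. By Lemmas 1, 2 and 3(ii), the loss in the epoch is at most
$$\begin{aligned}\beta\cdot z+\frac\rho{\kappa(1)}\|z-y\|_{\alpha/\rho}+\frac{\sqrt T}N&\le\beta\cdot z+\alpha\cdot(z-y)+O(\rho S)\\&=\phi(\alpha+\beta)-\phi(\alpha)+O(\rho S).\end{aligned}$$
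Every completed epoch doubles an entry of $\alpha$, so there are $O(n\log T)$ epochs. Summing over them bounds the regret by $q(\rho)+O(n\rho\log T)\,S$, where
$$q(a)=\phi(\theta+a\mathbf 1)-a\phi(\mathbf 1)-\phi(\theta).$$

The function $q$ is concave and piecewise linear, with $q(0)=0$. Let $a\ge1$ be a point where $q$ is differentiable, and let $v$ be a leader at $\theta+a\mathbf 1$. By Lemma 3(i),
$$q(a)-aq'(a)=\theta\cdot v-\phi(\theta)\le6aS.$$
Thus $(q(a)/a)'\ge-6S/a$. Also $q(T)\le\theta\cdot c-\phi(\theta)\le6TS$ by (2). Integrating from $1$ to $T$ gives $q(1)\le6S(1+\ln T)$, and concavity gives $q(\rho)\le\rho\,q(1)$. Since $\rho=O(\log N\log T)$, the theorem follows. $\square$

## Appendix E. Proofs of Lemmas 5 and 6 and Theorem 7

**Proof of Lemma 5.** Put $m_i=y_i+\frac12$ if $z_i\ge y_i$, and $m_i=y_i-\frac12$ otherwise. Let $x$ minimize the convex function
$$F(v)=\theta\cdot(v-y)+\sum_iw_i\big(|v_i-m_i|-\tfrac12\big)$$
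over $\mathcal V$. By the optimality condition, $x$ is a leader at some subgradient $\theta'$ of $F$. Every subgradient satisfies $|\theta'_i-\theta_i|\le w_i$.

Let $h\in\mathcal H$ be any leader at $\theta'$. Since $h$ is integral, $|x_i-h_i|\ge\frac12-|x_i-m_i|$. Since $\theta\cdot(x-y)\ge0$, it follows that
$$\sum_iw_i|x_i-h_i|\ge-F(x)\ge-F\Big(y+\frac{z-y}{2U}\Big).$$
Each coordinate of the last point lies between $y_i$ and $m_i$. The right side therefore equals the claimed bound. $\square$

**Proof of Lemma 6.** Let $a_j=(T/4)(3/4)^j$, and let $K=O(\log N)$ be the least index with $(3/4)^K\le N^{-4}$. Put $\kappa=\kappa(a_K/2)=O(\sqrt{\log N})$. For $0\le j\le K$, let $y^j\in\mathcal H$ be a leader at $\vartheta^j=\theta\vee a_j$, with $y^0=c$.

Apply Lemma 5 at $\vartheta^j$ with
$$w_i=\frac{a_j\,\sigma(\vartheta^j_i)}{2\sigma(a_j)}.$$
Since $\sigma(a)/a$ is nonincreasing, $w_i\le\vartheta_i^j/2$. So $\theta'\in[a_K/2,T/2]^n$ and $\sigma(\theta'_i)\ge\sigma(\vartheta^j_i)/2$. Lemma 2 for the tied pair gives $\|x-h\|_{\vartheta^j}\le4\kappa S$. Hence, for every $z\in\mathcal V$,
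$$\|z-y^j\|_{\vartheta^j}\le8U\kappa S+\frac{2\sigma(a_j)}{a_j}\,\vartheta^j\cdot(z-y^j).\tag{3}$$

For $j<K$, take $z=y^{j+1}$ and write $u=z-y^j$. We have $\vartheta^{j+1}\cdot u\le0$ and $\|\vartheta^j-\vartheta^{j+1}\|_\infty\le a_j/4$. The last term of (3) is therefore at most $\sigma(a_j)\|u\|_1/2\le\|u\|_{\vartheta^j}/2$. It follows that $\|u\|_{\vartheta^j}\le16U\kappa S$.

For $j=K$, take $z=y$. Then $\vartheta^K\cdot(y-y^K)\le a_KN$. The last term of (3) is at most $2\sqrt{a_K}\,N\le\sqrt T/N$, which is $O(\kappa S)$ by Lemma 3(ii).

Finally, $\|\cdot\|_\theta\le\|\cdot\|_{\vartheta^j}$ for every $j$. Adding the $K+1$ estimates proves the lemma. $\square$

**Proof of Theorem 7.** Apply Lemma 1 with a leader $v$ at $\theta^+=\theta^T\vee\Lambda$. By Lemma 3, the first and last terms together exceed $\phi(\theta^T)$ by $O(\Lambda S)$.

If $T\le\Lambda$, we may take $v=c$, and the middle term vanishes. Otherwise $\theta^+/4\in[1,T/4]^n$, and the middle term equals $6\sqrt\Lambda\,\|v-c\|_{\theta^+/4}$. By Lemma 6 this is $O(U\log^2N)\,S$. $\square$

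## Appendix F. Proofs of Corollary 8 and Theorem 9

**Proof of Corollary 8.** Some object has $h_i<c_i$, so taking $\mu=e_i$ shows that $\Gamma\ge1$. Lemma 1 with a leader at $\theta^T$ bounds the regret by $O(\Gamma\sqrt{\Lambda T}+n\Lambda)$, which gives the upper bound. For the lower bound, apply Lemma 6 at $T\mu/4$ for a maximizing $\mu$, and use $\sigma(a)\ge\sqrt a-\frac14$. This gives $\Gamma\sqrt T/2-n/4\le O(\log^{3/2}n)\,S$. $\square$

**Proof of Theorem 9.** We identify objects with sets. The best object $h$ can be taken to be minimal, and $c$ is minimal. Thus $\Delta(h\|c\vee\frac1n)\le D(1+\ln n)+1$. Projection does not increase this divergence, so the upper bound follows from the bound quoted in Section 2.

*Finding a tie.* Choose minimal objects $y,y'$ such that $A=y\setminus y'$ has size at least $D/2$. Let $\bar y$ be the complement of $y$. Let $\theta(r)$ equal $2$ on $A$, $0$ on $y\cap y'$, and $r$ on $\bar y$. Put $r_j=3n(4/5)^j$ for $0\le j\le K$, where $K=O(\log n)$ and $r_K\le1/n$.

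Let $y^j\in\mathcal H$ be a leader at $\theta(r_j)$. Then $y^0=y$ by minimality. Also $y^K$ avoids $A$, because $y'$ has loss at most $1$ at $\theta(r_K)$. If $\delta_j$ counts the elements of $A$ on which $y^j$ and $y^{j+1}$ differ, then $\sum_j\delta_j\ge|A|$. The object $y^{j+1}$ is a leader at $\frac54\theta(r_{j+1})=\theta(r_j)+\frac12\mathbf 1_A$, so
$$\theta(r_j)\cdot(y^{j+1}-y^j)\le\delta_j/2 .$$

Let $\psi(x)=\sum_{i\in A}\min(x_i,1-x_i)$. Let $x^j$ minimize $\theta(r_j)\cdot x-\psi(x)$ over $\mathcal V$, with value $P_j\in[0,2|A|]$. Comparing with the midpoint of $y^j$ and $y^{j+1}$ shows that $\psi(x^j)\ge\delta_j/4$. Evaluating the next objective at $x^j$ shows that $P_{j+1}\le P_j-\frac15r_j\,\mathbf 1_{\bar y}\cdot x^j$. Summing over $j<K$, we find an index $j$ with
$$\psi(x^j)-\frac{r_j}{80}\,\mathbf 1_{\bar y}\cdot x^j\ge\frac{|A|}{8K}.$$

As in Lemma 5, $x^j$ is a leader at a vector $\theta'$ that has entries in $[1,3]$ on $A$ and equals $\theta(r_j)$ elsewhere. Draw two independent leaders $h,h'\in\mathcal H$ at $\theta'$, each with mean $x^j$. Let $Z$ be the subset of $A$ on which they differ. Since $\mathbb E|Z|\ge\psi(x^j)$, some outcome satisfies
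$$|Z|\ge\frac{|A|}{8K}\qquad\text{and}\qquad r_j|h\cap\bar y|\le80|Z|.$$
Fix this outcome and reset $\theta'$ to zero on $h\cap h'$. Both objects remain leaders, and now $\theta'\cdot h\le83|Z|$.

*Using the tie.* Let $Q=\lfloor L/|Z|\rfloor\ge1$, and take an integer $W\ge2\|\theta'\|_\infty$. Use independent Bernoulli variables $B_t$ with mean $1/W$ and uniform signs $\epsilon_t$, and set
$$\ell_i^t=\frac1{84}\Big(\frac{\theta'_i}W+\frac{\mathbf 1[i\in Z]}4\Big(B_t\big(1+\epsilon_t(h'_i-h_i)\big)-\frac1W\Big)\Big).$$
Stop after $QW$ trials, or earlier if $\sum_tB_t$ reaches $Q$. The losses lie in the unit cube, and the total loss of $h$ is at most $Q|Z|\le L$.

In each trial the conditional mean of the loss is proportional to $\theta'$. So the learner's expected loss is at least that of $h$, and $X=\sum_t\ell^t\cdot(h'-h)$ has mean zero. The expected regret is therefore at least $\mathbb E|X|/2$. A binomial variable with integer mean $Q$ is at least $Q$ with probability at least $\frac12$. Conditioning on the $B_t$ and applying (1) gives
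$$\mathbb E|X|=\Omega(|Z|\sqrt Q)=\Omega\big(\sqrt{LD/\log n}\big).\qquad\square$$

## Appendix G. Proof of Lemma 10

We work with the unscaled vectors $f(x)$ and describe a learner that knows $b$. It chooses $x^t$ in the continuous cube and rounds it to the grid. Let $y$ minimize $F=\theta^T\cdot f$ over the continuous cube. It suffices to bound the regret against $y$.

**Step 1: Curvature.** We claim that
$$G_r(u',z')-G_r(u,z)-\nabla G_r(u,z)\cdot(u'-u,z'-z)\ge\|u'-u\|_2^2+\tfrac18p_r(u')^2(z'-z)^2.\tag{4}$$
Write $p=p_r(u)$, $p'=p_r(u')$, $d=\|u'-u\|_2$ and $\zeta=z'-z$. On the cube, the value of $p_r$ and the norms of its gradient and Hessian are all at most $11$. The term $p_r^2z^2$ contributes the following to the left side of (4):
$$\big(p\zeta+(p'-p)z'\big)^2+2pz\Big((p'-p)\zeta+z\big(p'-p-\nabla p_r(u)\cdot(u'-u)\big)\Big).$$
The first summand is at least $\frac12(p\zeta)^2-121d^2$. The second is at least
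$$-22d\,|p\zeta|-121d^2\ge-\tfrac14(p\zeta)^2-605d^2 .$$
Since $|\zeta|\le2$, we also have $\frac14(p\zeta)^2\ge\frac18(p'\zeta)^2-121d^2$. The contribution is thus at least $\frac18(p'\zeta)^2-847d^2$. The quadratic term of $G_r$ adds $1000d^2$, which proves (4).

**Step 2: A learner for one real variable.** Fix $b_0\in\{\pm1\}$. We claim that some learner choosing $x_t\in[-1,1]$ against slopes $|g_t|\le8$ has the following guarantees. With $r_t(a)=g_t(x_t-a)$, for all $a\in[-1,1]$ and $\eta\in[\frac1T,\frac1{32}]$,
$$\sum_tr_t(a)\le2\eta\sum_tr_t(a)^2+\frac{O(\log T)}\eta,\qquad\text{and also}\qquad\sum_tr_t(b_0)=O(1).\tag{5}$$
The learner is iProd [15] with a lopsided prior as in [19]. Using such bounds to exploit unknown curvature follows [7].

Keep a weight $w_{a,\eta}$ for each pair of multiples of $1/T$ in the stated ranges. Spread mass $1/T$ evenly over the pairs, and add mass $1-1/T$ to the pair $(b_0,1/T)$. Predict
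$$x_t=\frac{\sum w_{a,\eta}\,\eta\,a}{\sum w_{a,\eta}\,\eta},$$
and then multiply each weight by $1+\eta r_t(a)$.

The total weight stays equal to one, and $|\eta r_t(a)|\le\frac12$. Hence a pair with initial weight $\pi$ satisfies
$$\sum_tr_t(a)\le\eta\sum_tr_t(a)^2+\eta^{-1}\ln(1/\pi).$$
The pair $(b_0,1/T)$ gives the second part of (5). The first part follows from $\pi\ge T^{-3}$, after rounding $a$ and rounding $\eta$ down.

**Step 3: Splitting the regret.** Let $e_i^t=\ell^t_{i,+}+\ell^t_{i,-}$ and $I_j=\sum_{r\in\mathcal C_j}p_r(u_{j,r})^2$, where $I_j$ is evaluated at $y$. Assign three quantities to each real variable $v$:

| Variable $v$ | Scale $s_v$ | Activity $e^t_v$ | Curvature $\chi_v$ |
|---|---|---|---|
| $z_j$ | $1$ | $e_j^t$ | $\omega/2+\gamma I_j/8$ |
| Replica of $i$ in gadget $j$ | $k^{-2}$ | $e_i^t+e_j^t$ | $\omega/2$ |

Run the learner of Step 2 on each variable, with slopes $g^t_v=s_v^{-1}\partial_v(\ell^t\cdot f)(x^t)$. Use $b_0=b_j$ for $z_j$, and any $b_0$ for the replicas.

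We have $p_r\le11$ and $|\mathcal C_j|\le2k$, and the partial derivatives of $p_r$ are at most $6$ in absolute value. These bounds give $|g_v^t|\le2e_v^t\le8$, and so $(g^t_v)^2\le16e^t_v$. There are at most $6k^2$ replicas, so the gradient of $\ell^t\cdot f$ has $\ell_1$-norm $O(k)$ everywhere. Rounding to the grid therefore costs $O(1)$ in total.

By (4) and $\gamma\ge k^{-2}\omega/2$, the regret before rounding is at most $\sum_vs_v\,\mathrm{reg}_v$, where
$$\mathrm{reg}_v=\sum_t\Big(g_v^t(x^t_v-y_v)-\chi_ve^t_v(x^t_v-y_v)^2\Big).$$
Put $E_j=\sum_te_j^t$. The guarantees (5) give four bounds:

- **(a)** Every variable has $\mathrm{reg}_v=O(\log T/\omega)$. Take $\eta=\omega/64$.
- **(b)** If $\gamma I_j\ge k\omega$, then $\mathrm{reg}_{z_j}=O(\log T/(k\omega))$. Take $\eta=k\omega/256$.
- **(c)** If $E_j\le(k\omega)^{-2}$, the same bound holds. Take $\eta=k\omega$ and use $\sum_tr_t^2\le64E_j$.
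- **(d)** If $z_j=b_j$ at $y$, then $\mathrm{reg}_{z_j}=O(1)$.

Call $j$ *open* if neither (b) nor (c) applies. The replicas and the indices that are not open contribute $O(\log T/\omega)$ altogether. If no index is open, we are done.

**Step 4: Only one formula is expensive.** Let $j$ be the last open index. Then $I_j<k\omega/\gamma=4000/k^3\le\frac14$. So at $y$, every replica in gadget $j$ has absolute value at least $\frac12$, and the signs of each triple satisfy its clause.

Consider a replica $u$ of $i$ in gadget $j$, with sign $\varsigma$. Put $d_i=\theta^T_{i,+}-\theta^T_{i,-}$. Moving $u$ toward zero is feasible, so optimality of $y$ gives
$$0\ge\varsigma\,\partial_uF(y)\ge-k^{-2}\varsigma d_i+\gamma E_j(1000-6).$$
Hence $\varsigma d_i\ge E_j/8>k^{10}/8$. In particular, all replicas of $i$ in this gadget have the sign of $d_i$. The signs of the $d_i$ therefore satisfy every formula that precedes the one containing $j$.

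Each variable of a uniquely satisfiable formula occurs in some clause. By uniqueness, $b_id_i>k^{10}/8$ for every variable $i$ of these earlier formulas. If such an $i$ is open, then
$$b_i\,\partial_{z_i}F(y)\le-b_id_i+E_i(\omega+2\gamma I_i)\le-\frac{k^{10}}8+6k\omega T<0,$$
because $T\le k^{14}/16$. Thus $z_i=b_i$ at $y$, and (d) applies.

The remaining open indices belong to the formula containing $j$, so there are at most $\lambda$ of them. Applying (a) to these gives total regret $O(\lambda\log T/\omega)$, and $\log T=O(\log k)$. $\square$

## Appendix H. Proof of Theorem 11

Take $m=2\lambda^{\lceil3/\delta\rceil}$ with $\lambda$ large, and build the class of Section 5 from any $F_1,\dots,F_m\in\mathcal F_\lambda$. Given a prediction of the assumed algorithm, linear programming finds a unit flow that maps to it. This flow is a mixture of grid points $x$. Let $\bar z_j$ be the mean of $z_j$ under the mixture, and call its sign the algorithm's *guess* for $b_j$, breaking ties arbitrarily.

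**Step 1: The adversary.** The trials form stages $j=1,\dots,k$, and stage $j$ has $j\tau$ trials. In each of them the adversary draws $i$ uniformly from $\{1,\dots,j\}$.

- If $i<j$, it plays the basis vector of component $(i,b_i)$.
- If $i=j$, it plays that of $(j,b_j)$ with probability $(1+\omega)/2$, and that of $(j,-b_j)$ otherwise.

Let $x^*$ set $z_i$ and all replicas of $i$ to $b_i$, for every $i$. In stage $j$, the expected value of $j\,\ell^t\cdot f(x)$ is a sum of terms of four kinds, and $x^*$ minimizes each of them.

- For $i<j$, the variable $z_i$ contributes $g_{b_i}(z_i)$, which is least at $b_i$.
- A replica $u$ of $i<j$ contributes $k^{-2}g_{b_i}(u)$, plus $k^{-2}u^2/4$ if its gadget has index at most $j$. Either way the minimum is at $b_i$, since $\omega+\frac12<1$.
- The variable $z_j$ contributes $\frac\omega2(z_j-b_j)^2-\frac\omega2$. Each replica of $j$ contributes $k^{-2}$ times the same function.
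- The terms $\gamma p_r^2z^2$ are nonnegative and vanish at $x^*$.

Gadgets with index at most $j$ contain only replicas of variables $i<j$, so this list is complete.

A trial of stage $j$ thus costs the algorithm at least $M\omega(\bar z_j-b_j)^2/(2j)$ more than it costs $x^*$, in expectation. Let $\pi_j$ be the probability that the guess for $b_j$ is wrong at a uniformly random trial of stage $j$. The expected regret is at least
$$\frac{M\omega\tau}2\sum_j\pi_j=\frac M{32\omega}\sum_j\pi_j .$$
By Lemma 10 and the assumed guarantee, $\sum_j\pi_j=O(k^{1-\delta}\lambda\log k)$. This is less than $m/8$ for large $\lambda$. So there is a position $p$ such that $\pi_j<\frac18$ for every variable $j$ of $F_p$.

**Step 2: Solving $F_p$.** Suppose that $j$ is a variable of $F_p$ and that $b_1,\dots,b_{j-1}$ are known. We can simulate the earlier stages exactly. We simulate stage $j$ with a fair coin in place of the biased one.

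The relative entropy from the true run to the simulated run is at most $j\tau\cdot\omega^2/j=\frac1{16}$. By Pinsker's inequality, their total variation distance is less than $\frac14$. The guess at a random trial of the simulated stage is therefore wrong with probability less than $\frac38$. A majority vote over independent simulations recovers $b_j$, and we can continue with the next variable.

We have $\ln|\mathcal F_\lambda|=O(\lambda\log\lambda)$. So polynomially many repetitions reduce the probability of failing to solve $F_p$ below $|\mathcal F_\lambda|^{-m}$. One choice of the random bits then works for all tuples. This gives a circuit of size $\operatorname{poly}(\lambda)$ with the following property:

> For every $(F_1,\dots,F_m)\in\mathcal F_\lambda^m$ there is a position $p$ such that the circuit, given the tuple, $p$, and the solutions of $F_1,\dots,F_{p-1}$, outputs the solution of $F_p$.

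**Step 3: Removing the help.** This is the counting argument of [17]. Let $\mathcal G\subseteq\mathcal F_\lambda$ be nonempty, and draw a tuple uniformly from $\mathcal G^m$. Some fixed position $p$ works with probability at least $1/m$. By averaging, we can fix the other $m-1$ formulas so that this position works for at least a $1/m$ fraction of the formulas $F_p\in\mathcal G$. Store $p$, the fixed formulas and their solutions as advice, and delete the solved formulas from $\mathcal G$.

Starting from $\mathcal G=\mathcal F_\lambda$, nothing remains after $O(m\ln|\mathcal F_\lambda|)$ repetitions. A polynomial-size circuit can try every piece of advice and check the resulting assignments. It solves every formula in $\mathcal F_\lambda$, and it never accepts an unsatisfiable formula.

Valiant and Vazirani [23] give a randomized polynomial-time reduction that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with inverse-polynomial probability. The standard conversion to clauses of three literals preserves the number of solutions. Adding variables that are each forced by one clause then brings the number of clauses to at most twice the number of variables. Repeating the reduction and fixing its random bits yields polynomial-size circuits for satisfiability. Hence $\mathrm{NP}\subseteq\mathrm{P/poly}$. $\square$
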